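# Class-wise Overfitting: a Characterization of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The class-generalization error of Laakom, Bu and Gabbouj is the expected gap between the test loss and the training loss on one class. Existing results bound its absolute value. We ask about its sign: which algorithms overfit every class, whatever the distribution? Empirical risk minimization (ERM) does, even when the examples are randomly reweighted. We prove a converse for algorithms that select among three or more models from an unrestricted table of losses. Suppose that such an algorithm uses boundedly many random bits and never selects a model that another model beats on every example. If its class-generalization error is non-negative on all nearly balanced i.i.d. problems, then, after shuffling its input, it is a randomly reweighted ERM on almost every table. Among deterministic symmetric algorithms with at least three outputs, non-negativity on all problems characterizes regularized ERM exactly. Both statements fail for the standard generalization error, and both fail for two models. The proofs also extend Roberts' theorem on truthful mechanisms to i.i.d. Bayesian incentive constraints and to a class of randomized rules.

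## 1 Introduction

A model usually looks better on its training set than on fresh data. Laakom et al. (2024) observed that this gap varies several-fold between the classes of one dataset. They introduced the class-generalization error to measure it, and bounded its absolute value by information-theoretic quantities. Such bounds do not say in which direction the training loss of a class is biased.

**Can a class do better on test data than on training data?** For the loss averaged over all classes, ERM is well known to be optimistic. The usual argument compares the learned model with the population minimizer. It says nothing about a single class, which ERM may sacrifice to reduce the total loss. Nevertheless, an exchange argument shows that ERM is optimistic on each class separately.

This property turns out to be rigid. A small variance penalty keeps the standard generalization error non-negative on every distribution, but it makes the class-generalization error negative on some. Our main conclusion is that, among model selection rules, *overfitting every class essentially identifies ERM*. Related work is discussed in Appendix A. We make the following contributions:

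- We show that weighted and regularized ERM has non-negative class-generalization error (Theorem 1).
- We prove a converse for randomized, order-dependent algorithms, which needs only nearly balanced classes (Theorem 2). For deterministic symmetric algorithms we obtain an exact characterization (Theorem 3).
- We show that negative gaps can have order $n^{-1/2}$, and that the restrictions on the number of models and on the randomness are needed (Section 3).
- We separate the class-wise property from the standard one, and apply our results to sensitive attributes and to mechanism design (Section 4).

**Notations:** The training set $S=((X_i,Y_i))_{i=1}^n$ is i.i.d., $W\in\mathcal W$ is the output, and $\ell(w,z)$ is the loss on $z=(x,y)$. We write $e_w$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\Delta_n$ for the probability simplex in $\mathbb R^n$. Inequalities between vectors are coordinatewise. A map $F$ is *decreasing* if $\langle F(v)-F(v'),v-v'\rangle\le0$ for all $v,v'$.

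## 2 The Sign of the Class-Generalization Error

### 2.1 General setting

Let $N_y$ be the number of training examples of class $y$.

**Definition 1** (class-generalization error). For $X'\sim P_{X|Y=y}$ independent of $(S,W)$,
$$
\overline{\mathrm{gen}}_y=\mathbb E\Big[\ell(W,X',y)-\frac1{N_y}\sum_{i:Y_i=y}\ell(W,X_i,y)\ \Big|\ N_y\ge1\Big].\tag{1}
$$

**Remark 1.** This is Definition 1 of Laakom et al. (2024), with both terms conditioned on the event that the class-wise training loss is defined. Their Lemma 1 and Definition 2 amount to dividing by $nP(Y=y)$ instead of $N_y$, which gives a different quantity. If the class is a single point $z$, then (1) vanishes, while the other quantity is $-\mathrm{Cov}(N_y,\ell(W,z))/(nP(Y=y))$. Our results concern (1).

**Theorem 1** (ERM overfits every class). *Suppose that*
$$W\in\arg\min_w\Big\{\sum_i\lambda_i\ell(w,Z_i)+R(w)\Big\},$$
*where $\lambda\ge0$ and $R$ may depend on the labels and on independent randomness. Ties may be broken in any way that ignores the features of examples of weight zero. If the losses are integrable, then $\overline{\mathrm{gen}}_y\ge0$ for every class.*

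*Proof.* Condition on the labels and the randomness, and fix $i$ with $Y_i=y$. Replace $Z_i$ by an independent example $Z_i'$ of class $y$, and let $W'$ be the new output. Then
$$\ell(W,Z_i')+\ell(W',Z_i)\ge\ell(W,Z_i)+\ell(W',Z_i').\tag{2}$$
If $\lambda_i>0$, this follows by adding the two optimality conditions. If $\lambda_i=0$, then $W=W'$. Since $Z_i$ and $Z_i'$ are exchangeable, (2) gives $\mathbb E\ell(W,Z_i')\ge\mathbb E\ell(W,Z_i)$. Average over $i$. ∎

The theorem covers class reweighting, subsampling and the bootstrap. It also covers the Gibbs algorithm, viewed as a regularized minimizer over distributions on $\mathcal W$.

### 2.2 Randomized setting

For the converse we consider model selection from a table of losses.

**Assumption 1.** The set $\mathcal W$ is finite, with $m\ge3$ elements, and there are at least two classes. Within each class, the loss vectors $(\ell(w,z))_{w\in\mathcal W}$ range over all of $U=(0,B)^{\mathcal W}$, where $B\in(0,\infty]$. The law of the output is a Borel function of the table $V=(v_1,\dots,v_n)\in U^n$, whose rows are the loss vectors of the examples.

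An example with $B=\infty$ is the choice among $m$ probabilistic classifiers from their log losses, when nothing restricts their predictions. The algorithm may compare means, medians, trimmed means or tail risks, penalize variance, or take a vote.

Let $q(V)$ be the law of the output when the rows are first shuffled uniformly at random. Shuffling an i.i.d. sample does not change (1). If the algorithm uses boundedly many random bits, then $q$ has finite range.

**Definition 2** (Paretian algorithm). An algorithm is *Paretian* if it never outputs $w$ when some other model has strictly smaller loss than $w$ on every training example.

**Theorem 2** (class-wise overfitting forces reweighted ERM). *Under Assumption 1, suppose that the algorithm is Paretian and that $q$ has finite range. Fix a class $y$ and a non-empty open interval $I\subset(0,1)$. Suppose that $\overline{\mathrm{gen}}_y\ge0$ for every finitely supported distribution with $P(Y=y)\in I$.*

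*Then there is a unique finitely supported distribution $\Lambda$ on $\Delta_n$ such that*
$$
q_w(V)=\Pr_{\lambda\sim\Lambda}\Big[w=\arg\min_u\sum_i\lambda_iv_{i,u}\Big]\qquad\text{for all }w.\tag{3}
$$
*If $B=\infty$, this holds for Lebesgue-almost every table. If $B<\infty$, it holds for almost every table in which the entries of each row differ by less than $B/4$. If the algorithm is deterministic and symmetric, then $\Lambda$ is the point mass at $\mathbf 1/n$.*

One may take $I=(0.49,0.51)$, and the condition is needed for only one class. The distribution $\Lambda$ does not depend on the data. Thus discarding a random tenth of the examples is compatible with class-wise overfitting, whereas discarding each model's largest tenth of losses is not.

The proof is in Appendices B.1 and B.2. The sign condition first yields a system of linear differential equations for $q$. These force the moments of an associated generalized function to be homogeneous polynomials. A Fourier estimate then shows that this generalized function consists of finitely many positive atoms, which determine the weight vectors.

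### 2.3 Deterministic setting

For deterministic symmetric algorithms, allowing all class frequencies removes both the Pareto condition and the exceptional null set.

**Theorem 3** (exact characterization). *Under Assumption 1 with $B=\infty$, let $A$ be a deterministic symmetric algorithm with at least three possible outputs, and fix a class $y$. The following are equivalent.*

1. *$\overline{\mathrm{gen}}_y\ge0$ for every finitely supported distribution with $P(Y=y)>0$.*
2. *There is $R:\mathcal W\to\mathbb R\cup\{+\infty\}$, not identically infinite, such that $A(V)\in\arg\min_w\{\sum_iv_{i,w}+R(w)\}$ for every table $V$.*

The proof is in Appendix B.3.

## 3 Examples

The proofs for this section are in Appendix C. Theorems 2 and 3 give no estimate of the size of a negative gap. For a fixed finite $\mathcal W$, bounded losses and balanced classes, every algorithm has $|\overline{\mathrm{gen}}_y|=O(n^{-1/2})$. Negative gaps of this order do occur, for instance for tilted ERM (Li et al., 2021).

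**Proposition 1** (transformed losses). *Under Assumption 1, let the algorithm minimize $\sum_i\varphi(\ell(w,Z_i))$, where $\varphi$ is continuous, strictly increasing and not affine. There is a four-point distribution with two balanced classes for which $\sqrt n\,\overline{\mathrm{gen}}_y$ has a negative limit.*

With two models, rules very unlike ERM overfit every class.

**Proposition 2** (two models). *Let $\mathcal W=\{w_1,w_2\}$ and let $n\ge3$ be odd. Output $w_1$ exactly when it has strictly smaller loss than $w_2$ on an odd number of examples. This rule is Paretian and has $\overline{\mathrm{gen}}_y\ge0$ on every finitely supported distribution.*

The parity rule violates (2). Hence class-wise overfitting under i.i.d. sampling does not by itself imply the pointwise monotonicity on which classical characterizations rely.

**Proposition 3** (unbounded randomness). *Let $n=2$, $m=3$ and $B=\infty$. There is a symmetric Paretian algorithm, with $q$ of infinite range, that has $\overline{\mathrm{gen}}_y\ge0$ on every finitely supported distribution and does not satisfy (3) almost everywhere for any probability measure $\Lambda$.*

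## 4 Other applications

### 4.1 Comparison with the standard generalization error

Let $\mathrm{sd}(w)$ be the empirical standard deviation of the training losses of $w$. The following rule is a form of sample variance penalization (Maurer and Pontil, 2009).

**Proposition 4.** *Let $0<\eta\le1/(n(n+1))$. The rule that minimizes $\sum_i\ell(w,Z_i)+\eta\,\mathrm{sd}(w)$, with a fixed tie-breaking order, has non-negative standard generalization error on every distribution with integrable losses.*

This rule is Paretian, and for $n\ge2$ it differs from ERM on an open set of tables. By Theorem 2 it has a negative class-generalization error on some nearly balanced problem. So neither characterization holds for the standard error.

The same proof shows that penalizing the sum of the within-class standard deviations keeps every $\overline{\mathrm{gen}}_y$ non-negative. That rule reads the labels, so the last clause of Assumption 1 cannot simply be dropped.

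### 4.2 Sensitive attributes

Let $T$ be a binary attribute that is jointly distributed with $Z$ and withheld from the algorithm. Define its gap by (1), with $T=t$ in place of $Y=y$. The algorithm may now read whole examples, including their labels.

Fix a Borel map $\zeta$ that assigns to each $v\in U$ an example with loss vector $v$. On training sets drawn from its image, the algorithm is a function of the loss table, and $T$ plays the role of the class. Theorems 2 and 3 therefore apply on these training sets.

### 4.3 Truthful mechanisms

Read row $v_i\in(0,\infty)^m$ as the costs of agent $i$ for $m\ge3$ alternatives, with quasi-linear payments allowed.

**Corollary 1.** *(a) A Paretian Borel rule that uses finitely many lotteries and is truthful in expectation agrees almost everywhere with a fixed lottery over weighted cost minimizers.*

*(b) Suppose that a deterministic symmetric Borel rule with at least three outcomes is Bayesian implementable under every finitely supported i.i.d. prior. Then it minimizes the total cost plus a fixed function of the alternative.*

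Part (a) does not assume symmetry. In part (b) the payments may depend on the prior. The proof is in Appendix C.

## 5 Conclusion & Future Work

The sign of the class-generalization error carries structural information that is lost by averaging over classes. For the model selection rules studied here, it singles out ERM and its regularized or randomly reweighted versions.

Our converses require an open set of loss vectors, so they do not apply to the 0–1 loss. Two further questions remain open. The first is whether (3) extends to almost all tables when $B<\infty$. The second is whether an algorithm with only slightly negative class-generalization errors must be close to a reweighted ERM.

## A Appendix: Related work

**Sign of the generalization error:** The optimism of the training loss is a classical topic (Efron, 1986). Its non-negativity for ERM is folklore; see Luo and Zhu (2025, Proposition 2). Aminian et al. (2021) express the generalization error of the Gibbs algorithm as a symmetrized KL information, which is non-negative. These results concern the loss averaged over the whole sample.

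**Mechanism design:** Inequality (2) is the standard weak monotonicity condition. Dekel et al. (2010) studied ERM as a truthful mechanism. The closest earlier result is the theorem of Roberts (1979): on an unrestricted domain, a deterministic dominant-strategy implementable rule with at least three outcomes is an affine maximizer. Mishra and Sen (2012) treat neutral rules on bounded domains.

Both theorems assume determinism and an incentive constraint at every profile. Our hypothesis gives only inequalities averaged over i.i.d. rows, and Theorem 2 allows randomization. The equivalence of Bayesian and dominant-strategy implementation in Gershkov et al. (2013) concerns one-dimensional types and replaces one mechanism by another. Corollary 1(a) is an analogue, with payments, of the random dictatorship theorem in Gibbard (1977).

**Borrowed tools:** Lemma 1 is a form of the theorem that finite-valued monotone maps on convex domains are gradients (Saks and Yu, 2005; Ashlagi et al., 2010). Inequality (12) is an averaged form of Roberts' positive association of differences. Equation (6) is due to John (1938). The use of polynomial moments is modeled on the range conditions for the Radon transform (Helgason, 1965).

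## B Appendix: Proofs of the Theorems in Section 2

Derivatives are taken in the sense of distributions. Let $\mathcal L$ be the vector space of maps $U\to\mathbb R^m$ that are constant on the open cells of some finite hyperplane arrangement, and whose jump across each facet is normal to that facet. The Jacobian of such a map is symmetric, since it is a sum of terms (jump) $\otimes$ (normal) times surface measure.

**Lemma 1.** *A decreasing map $F:U\to\mathbb R^m$ with finite range belongs to $\mathcal L$. Moreover, for all $v$ and $w$, the value $F_w(v)$ lies between the smallest and largest values of $F_w$ on the cells whose closures contain $v$.*

*Proof.* For distinct values $f,f'$, the decreasing property gives a hyperplane with normal $f-f'$ that weakly separates the two level sets. On each cell of the arrangement of these hyperplanes, $F$ is therefore constant. Two cells that share a facet are separated by exactly one hyperplane. If their values are $f\ne f'$, this must be the hyperplane chosen for $f,f'$. Hence $F\in\mathcal L$.

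If $h$ is parallel to none of the hyperplanes, then $v+\varepsilon h$ lies in a single cell for all small $\varepsilon>0$. The value $f$ on that cell satisfies $\langle f-F(v),h\rangle\le0$. Letting $h\to\pm e_w$ proves the last claim. ∎

### B.1 From the sign to a differential equation

Let $P$ be a finitely supported distribution on $U$, and let the rows $V_j$ be independent draws from $P$. Put $\omega_k(p)=\binom nkp^k(1-p)^{n-k}$ and
$$
Q_P(v)=\mathbb E\,q(v,V_2,\dots,V_n),\qquad
F_{P,p}(v)=\sum_{k=1}^n\frac{\omega_k(p)}k\,\mathbb E\,q(\underbrace{v,\dots,v}_k,V_{k+1},\dots,V_n).
$$
Write $\partial_{i,u}$ for the derivative in $v_{i,u}$.

**Lemma 2.** *(a) If $\overline{\mathrm{gen}}_y\ge0$ for all finitely supported distributions with $P(Y=y)=p$, then every $F_{P,p}$ is decreasing.*

*(b) If every $Q_P$ belongs to $\mathcal L$, then so does every map $q(\cdot,v_2,\dots,v_n)$, and*
$$\partial_{i,u}q_w=\partial_{i,w}q_u\quad\text{on }U^n,\text{ for all }i,u,w.\tag{4}$$

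*Proof.* (a) Let class $y$ have loss vector $v$ with probability $\theta$ and $v'$ otherwise. Let a second class, of probability $1-p$, have loss distribution $P$. Given $N_y=k$, the number $J$ of class-$y$ rows equal to $v$ is $\mathrm{Bin}(k,\theta)$. The gap is then $\mathbb E[(\theta-J/k)\langle q,v-v'\rangle]$. For any function $f$,
$$\mathbb E[(J/k-\theta)f(J)]=\frac{\theta(1-\theta)}k\frac{d}{d\theta}\mathbb Ef(J).$$
Summing over $k$ and integrating over $\theta$ gives
$$
\langle F_{P,p}(v)-F_{P,p}(v'),v-v'\rangle=-\Pr(N_y\ge1)\int_0^1\frac{\overline{\mathrm{gen}}_y(\theta)}{\theta(1-\theta)}\,d\theta\le0.\tag{5}
$$

(b) For $P=\sum_{j=2}^np_j\delta_{v_j}$, the map $Q_P$ is a homogeneous polynomial in $(p_2,\dots,p_n)$. Its coefficients are linear combinations of finitely many of its values on the simplex, so they belong to $\mathcal L$. The coefficient of $p_2\cdots p_n$ is $(n-1)!\,q(\cdot,v_2,\dots,v_n)$. Symmetry of $q$ and Fubini's theorem give (4). ∎

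### B.2 Proof of Theorem 2

The next lemma is the main step. It assumes neither symmetry nor monotonicity.

**Lemma 3** (rigidity). *Let $m\ge3$. Let $q$ be a Paretian Borel map from $U^n$ to the distributions on $\mathcal W$ that has finite range and satisfies (4). Then (3) holds, on the tables described in Theorem 2, for a unique finitely supported $\Lambda$.*

*Proof.* **Step 1: John's equations.** Summing (4) over $u$ gives $\sum_u\partial_{i,u}q_w=0$. So, almost everywhere, $q$ depends only on the differences within each row.

Fix $w$ and number the other models $1,\dots,r$, where $r=m-1\ge2$. Put $a^u_i=v_{i,u}-v_{i,w}$, and write $q_w=\chi(\mathbf a)$ with $\mathbf a=(a^1,\dots,a^r)\in(\mathbb R^n)^r$. The function $\chi$ is defined at least on $(-2L,2L)^{nr}$, where $L=B/4$. Three applications of (4) give
$$
\partial_{i,u}\partial_{j,t}q_w=\partial_{i,u}\partial_{j,w}q_t=\partial_{j,w}\partial_{i,t}q_u=\partial_{i,t}\partial_{j,u}q_w.\tag{6}
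$$
The Pareto condition has three consequences:

- $\chi=0$ where some $a^u<0$.
- $\chi=1$ where every $a^u>0$.
- On $\{a^u>0\}$, the function $\chi$ does not depend on $a^u$. Indeed $q_u=0$ there, so $\partial_{i,u}q_w=0$ by (4).

For $\mathbf a\in(-L,L)^{nr}$ and $s\in(-L,L)^r$, define
$$G_{\mathbf a}(s)=\chi(a^1-s_1\mathbf 1,\dots,a^r-s_r\mathbf 1).$$
For almost every $\mathbf a$, this function vanishes when some $s_u>\max_ia_i^u$, and does not depend on $s_u$ when $s_u<\min_ia^u_i$. Extend it to $\mathbb R^r$ keeping these properties. Then
$$\rho_{\mathbf a}=(-1)^r\partial_{s_1}\cdots\partial_{s_r}G_{\mathbf a}$$
is a distribution of total mass one, supported in $\prod_u[\min_i a_i^u,\max_i a_i^u]$. Also $G_{\mathbf a}=\rho_{\mathbf a}*1_{(-\infty,0)^r}$. We do not yet know that $\rho_{\mathbf a}$ is a measure.

**Step 2: the moments are homogeneous polynomials.** For smooth $\varphi$, put
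$$M_\varphi(\mathbf a)=\langle\rho_{\mathbf a},\varphi\rangle=\int G_{\mathbf a}\,\partial_{s_1}\cdots\partial_{s_r}(\kappa\varphi)\,ds,$$
where $\kappa$ is a smooth cutoff equal to one near the support. Locally in $\mathbf a$, we can use one fixed cutoff supported in $(-L,L)^r$. Thus $M_\varphi$ is locally an integral of translates of $\chi$. It therefore satisfies (6), and $\sum_j\partial_{j,u}M_\varphi=M_{\partial_u\varphi}$. Summing (6) over $j$ yields
$$\partial_{i,u}M_{\partial_t\varphi}=\partial_{i,t}M_{\partial_u\varphi}.\tag{7}$$

Write $M_\alpha$ for the moment of the monomial $s^\alpha$. Taking $t\ne u$ and $\varphi=s^{\alpha+e_t}$ gives
$$(\alpha_t+1)\,\partial_{i,u}M_\alpha=\alpha_u\,\partial_{i,t}M_{\alpha+e_t-e_u},$$
where the right side is zero if $\alpha_u=0$. By induction on $\alpha_u$, any $\alpha_u+1$ derivatives in $a^u$ annihilate $M_\alpha$. So $M_\alpha$ agrees almost everywhere with a polynomial of degree at most $\alpha_u$ in each $a^u$.

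Now choose a product cutoff at scale $\|a^u\|_\infty$ in coordinate $u$. Since $0\le G_{\mathbf a}\le1$, this gives $|M_\alpha|\le C_\alpha\prod_u\|a^u\|_\infty^{\alpha_u}$. Hence the polynomial is homogeneous of degree $\alpha_u$ in $a^u$.

Apply (7) to $\varphi=(s_1+\dots+s_r)^{k+1}$. It shows that
$$\sum_{|\alpha|=k}\binom k\alpha M_\alpha(\mathbf a)=f_k(a^1+\dots+a^r)$$
for a homogeneous polynomial $f_k$ of degree $k$. Define a linear functional $\mathcal E$ on polynomials in $\lambda\in\mathbb R^n$ by $\mathcal E[(\lambda\cdot a)^k]=f_k(a)$. Comparing homogeneous parts gives, for almost every $\mathbf a$ and every polynomial $\varphi$,
$$\langle\rho_{\mathbf a},\varphi\rangle=\mathcal E\big[\varphi(\lambda\cdot a^1,\dots,\lambda\cdot a^r)\big].\tag{8}$$

We extend this to all $\mathbf a$. At an exceptional point of the cube, redefine $G_{\mathbf a}$ as a weak-* limit in $L^\infty$ along non-exceptional points. Outside the cube, set $G_{\mathbf a}(s)=G_{\varepsilon\mathbf a}(\varepsilon s)$ for small $\varepsilon>0$. The support properties, the bounds $0\le G_{\mathbf a}\le1$ and (8) all persist. These definitions are unambiguous, because a compactly supported distribution is determined by its moments.

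Let $\mu_a$ and $\rho_{a,b}$ be the marginals of $\rho_{\mathbf a}$ on the first coordinate and on the first two coordinates, where $a=a^1$ and $b=a^2$. By (8), they do not depend on the remaining $a^u$. Let $G_a$ and $G_{a,b}$ be the corresponding functions, obtained by making the remaining $s_u$ very negative. For almost every $(a,b)$, they take values in the finite range of $\chi$ almost everywhere.

**Step 3: each $\mu_a$ is a probability measure.** By (8), $\rho_{a,-a}$ is the image of $\mu_a$ under $s\mapsto(s,-s)$. Let $\phi,\psi$ be smooth compactly supported probability densities, with the support of $\phi$ to the left of that of $\psi$. Their distribution functions satisfy $\Phi(1-\Psi)=\Phi-\Psi$. Therefore
$$
0\le\iint G_{a,-a}(s,t)\phi(s)\psi(-t)\,ds\,dt=\langle\mu_a,\Phi(1-\Psi)\rangle=\int G_a\phi-\int G_a\psi.
$$
Thus $G_a$ is non-increasing up to a null set, and $\mu_a=-G_a'$ is a probability measure.

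By (8) again, the image of $\rho_{a,b}$ under $(s,t)\mapsto\xi_1s+\xi_2t$ is $\mu_{\xi_1a+\xi_2b}$. The Fourier transform consequently satisfies
$$|\widehat{\rho_{a,b}}(\xi)|\le1\qquad\text{for all }\xi\in\mathbb R^2.\tag{9}$$

**Step 4: almost every $\rho_{a,b}$ consists of finitely many atoms.** Fix $(a,b)$ for which $G=G_{a,b}$ has finite range, and put
$$D_h(s,t)=G(s,t)-G(s+h,t)-G(s,t+h)+G(s+h,t+h).$$
Then $D_h=\rho_{a,b}*1_{(-h,0)^2}$. By (9) and Plancherel's theorem, $\|D_h\|_2^2\le h^2$. The non-zero values of $D_h$ have modulus at least some $\delta>0$ that does not depend on $h$. Hence
$$\mathrm{area}\{D_h\ne0\}\le h^2/\delta^2.\tag{10}$$

Take a square grid of mesh $h$ with a uniformly random offset. Let $G^h(x)$ be the value of $G$ at the grid point obtained by rounding both coordinates of $x$ upward. Then
$$\partial_s\partial_tG^h=\sum_{x\text{ in the grid}}D_h(x)\,\delta_x.$$
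By (10), this signed measure has at most $\delta^{-2}$ atoms on average. Continuity of translation in $L^1$ shows that $\mathbb E\|G^h-G\|_{L^1}\to0$ on any bounded square.

Fix an open square containing the support of $\rho_{a,b}$. By Markov's inequality, we can choose offsets along a sequence $h\to0$ so that $G^h\to G$ in $L^1$ on this square and there are at most $3\delta^{-2}$ atoms. The atoms lie within distance $2h$ of the support, and their masses have modulus at most $2$. Passing to a subsequence shows that $\rho_{a,b}$ is a signed measure with finitely many atoms.

Some linear projection separates these atoms, and its image is a probability measure by Step 3. Hence all the masses are positive.

**Step 5: the atoms move linearly.** For almost every $a$, the number of support points of $\mu_a$ is at most the size of the range of $\chi$. By (8), the map $a\mapsto\mu_a$ is weakly continuous, so this number is lower semicontinuous. It is therefore bounded for all $a$, and attains its maximum $K$ on an open set.

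Choose $a$ in that set such that Step 4 applies for almost every $b$. Write $\mu_a=\sum_{j=1}^Kc_j\delta_{s_j}$. For such $b$, the measure $\rho_{a,b}$ has at most $K$ atoms, since a separating projection of it has at most $K$. Its first marginal is $\mu_a$, so
$$\rho_{a,b}=\sum_{j=1}^Kc_j\delta_{(s_j,t_j(b))}.$$
Let $L_j$ be a polynomial equal to one at $s_j$ and zero at the other $s_k$. By (8),
$$c_jt_j(b)=\mathcal E\big[L_j(\lambda\cdot a)\,(\lambda\cdot b)\big].$$
The right side is linear in $b$, so $t_j(b)=\lambda^j\cdot b$ for a fixed vector $\lambda^j$. The support property gives $\min_i b_i\le\lambda^j\cdot b\le\max_i b_i$, first for almost every $b$ and then for all $b$. Thus $\lambda^j\in\Delta_n$.

Put $\Lambda_w=\sum_jc_j\delta_{\lambda^j}$. The functional $\mathcal E$ agrees with integration against $\Lambda_w$ on all powers of linear forms, hence on all polynomials. Now (8), the convolution formula for $G_{\mathbf a}$ and Fubini's theorem give
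$$\chi(\mathbf a)=\Lambda_w\{\lambda:\lambda\cdot a^u>0\text{ for all }u\}$$
almost everywhere on $(-L,L)^{nr}$.

**Step 6: $\Lambda_w$ does not depend on $w$.** Consider tables on which $w$ and $u$ both beat all remaining models on every row. There $q_w+q_u=1$. By Step 5 and scaling,
$$\Lambda_w\{\lambda\cdot a>0\}=\Lambda_u\{\lambda\cdot a>0\}\quad\text{for almost every }a\in\mathbb R^n.$$
Replacing $a$ by $a-s\mathbf 1$ shows that almost all one-dimensional projections of the two measures agree. So the measures are equal. The same argument proves uniqueness. ∎

*Proof of Theorem 2.* By Lemma 2(a) and Lemma 1, $F_{P,p}\in\mathcal L$ for every $p\in I$. The polynomials $\omega_1,\dots,\omega_n$ are linearly independent on $I$. Hence the expectation with $k=1$, which is $Q_P$, belongs to $\mathcal L$. Lemma 2(b) and Lemma 3 now give (3).

If the algorithm is deterministic and symmetric, each $q_w$ takes only the values $0$ and $1$. Two distinct atoms of $\Lambda$ would select different models on an open set of tables, so there is only one atom. By uniqueness it is invariant under permutations, so it equals $\mathbf 1/n$. ∎

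### B.3 Proof of Theorem 3

Statement 2 implies statement 1 by Theorem 1. Assume statement 1. By Lemma 2(a), every $Q_P=\lim_{p\to0}F_{P,p}/(np)$ is decreasing. We use only this consequence. By Lemma 1 and Lemma 2(b), all the maps $Q_P$ and $q(\cdot,v_2,\dots,v_n)$ belong to $\mathcal L$.

Let $\mathcal W_0$ be the range of $A$, and let $\pi(P)=\mathbb E_{P^n}q$. If $(v,v')$ is a random pair with finitely supported marginals $P,P'$, and $P_t=(1-t)P+tP'$, then differentiating in $t$ gives
$$\pi(P')-\pi(P)=n\int_0^1\mathbb E\big[Q_{P_t}(v')-Q_{P_t}(v)\big]\,dt.\tag{11}$$

**Step 1: improving a model makes it more likely.** For $w\in\mathcal W_0$, write $v\prec_wv'$ if $v'_u-v'_w>v_u-v_w$ for all $u\in\mathcal W_0\setminus\{w\}$. We claim that this implies $Q_P(v)_w\le Q_P(v')_w$.

Take a common arrangement for the finitely many maps $q(\cdot,v_2,\dots,v_n)$ that are averaged in $Q_P$. By the last claim of Lemma 1, we may move $v$ and $v'$ slightly into open cells without lowering $Q_P(v)_w$ or raising $Q_P(v')_w$. We may also assume that the segment between them crosses one hyperplane at a time.

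Suppose that coordinate $w$ of $Q_P$ changes at a crossing. Then one of the averaged maps jumps by $\pm(e_w-e_u)$ for some $u\in\mathcal W_0$. The facet therefore has normal $e_w-e_u$, and $Q_P$ jumps by $\gamma(e_w-e_u)$ for some $\gamma$. Since $Q_P$ is decreasing and $v\prec_wv'$, we have $\gamma\ge0$. This proves the claim. By (11),
$$v\prec_wv'\text{ surely}\quad\Longrightarrow\quad\pi_w(P)\le\pi_w(P').\tag{12}$$

**Step 2: the regularizer.** By (11), the map $v\mapsto\pi(\delta_v)=e_{A(v,\dots,v)}$ is decreasing. By Lemma 1, it is almost everywhere the gradient of a concave piecewise affine function. This function has the form $\min_{w\in\mathcal W_1}(v_w+c_w)$ with $\mathcal W_1\subseteq\mathcal W_0$. The last claim of Lemma 1 shows that $A(v,\dots,v)$ belongs to $\mathcal W_1$ and attains this minimum for every $v$.

If some table has output $w$, choose $v'$ with $v_i\prec_wv'$ for all its rows. Applying (12) to the uniform distribution on the rows gives $A(v',\dots,v')=w$. Hence $\mathcal W_1=\mathcal W_0$.

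Suppose that, in addition, some $u\in\mathcal W_0$ satisfies $v_{i,u}+c_u<v_{i,w}+c_w$ for every $i$. Then $v'$ can be chosen to satisfy the same strict inequality, contradicting $A(v',\dots,v')=w$. So $A$ is Paretian for the shifted losses $v+c$.

**Step 3: almost every table.** Normalize $c\le0$. Restrict $A$ to rows that equal $\tilde v-c$ on $\mathcal W_0$ and $1$ elsewhere, where $\tilde v\in(0,\infty)^{\mathcal W_0}$. As a rule in the $\tilde v_i$, this restriction is deterministic, symmetric and Paretian, and its maps $Q_P$ are decreasing. By Lemmas 1, 2(b) and 3, and the last paragraph of Appendix B.2, it minimizes $\sum_i\tilde v_{i,w}$ outside a null set.

**Step 4: every table.** Suppose that $A(v_1,\dots,v_n)=w$, but $\sum_i(v_{i,u}+c_u-v_{i,w}-c_w)<0$ for some $u\in\mathcal W_0$. Choose numbers
$$x_i>v_{i,u}+c_u-v_{i,w}-c_w\qquad\text{with}\qquad\sum_ix_i<0.$$
The restricted rows $v'$ with $v_i\prec_wv'$ and $\tilde v'_u-\tilde v'_w<x_i$ form a non-empty open set. Choose $N$ points at random, from a density, in each of these $n$ sets. Almost surely, every table made of $n$ distinct chosen points avoids the null set of Step 3.

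Let $P=\sum_ip_i\delta_{v_i}$, and spread each mass $p_i$ equally over the corresponding $N$ points. Among $n$ draws, a point repeats with probability at most $n^2/N$. Let $\xi_1,\dots,\xi_n$ be i.i.d., equal to $x_i$ with probability $p_i$. Apply (12) and let $N\to\infty$. For every $\theta>0$ we obtain
$$\prod_ip_i\le\pi_w(P)\le\Pr\Big(\sum_k\xi_k\ge0\Big)\le\Big(\sum_ip_ie^{\theta x_i}\Big)^n.$$
Taking $p_i$ proportional to $e^{-\theta x_i}$ gives $e^{-\theta\sum_ix_i}\le n^n$, which fails for large $\theta$. Statement 2 therefore holds with $R=nc$ on $\mathcal W_0$ and $R=+\infty$ elsewhere. ∎

## C Appendix: Proofs for Sections 3 and 4

**Proof of Proposition 1.** Since $\varphi$ is continuous and not affine, it has different increments on some two intervals of equal length. Slightly shortening the one with the larger increment gives intervals $[s,s']$ and $[t,t']$ with
$$s'-s<t'-t,\qquad\varphi(s')-\varphi(s)>\varphi(t')-\varphi(t).$$
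On class $y$, let the losses of $(w_1,w_2)$ be $(s,t)$ or $(s',t')$ with equal probability. On the other class, let them be $(t,s)$ or $(t',s')$ with equal probability. Give all remaining models a larger constant loss.

Put $d=\ell(w_1,Z)-\ell(w_2,Z)$ and $g=\varphi(\ell(w_1,Z))-\varphi(\ell(w_2,Z))$. Then $\mathbb Eg=0$, $\sigma^2=\mathrm{Var}\,g>0$, and $\gamma=\mathrm{Cov}(d,g\mid Y=y)<0$. With $\bar d$ the training mean of $d$ on class $y$,
$$\overline{\mathrm{gen}}_y=-\mathbb E\big[(\bar d-\mathbb E[d\mid Y=y])\,1\{W=w_1\}\mid N_y\ge1\big].$$
The output is $w_1$ if $\sum_ig_i<0$, and $w_2$ if $\sum_ig_i>0$. The pair $\big(\sqrt n(\bar d-\mathbb E[d\mid Y=y]),\ n^{-1/2}\sum_ig_i\big)$ has bounded second moments. It converges in law to a centered Gaussian pair with covariance $\gamma$. Hence $\sqrt n\,\overline{\mathrm{gen}}_y\to\gamma/(\sigma\sqrt{2\pi})<0$. ∎

**Proof of Proposition 2.** Let $d=\ell(w_1,Z)-\ell(w_2,Z)$. Put $\sigma=-1$ if $d<0$ and $\sigma=1$ otherwise, so that $1\{W=w_1\}=(1-\prod_i\sigma_i)/2$. Let $\alpha$ and $\beta$ be the means of $\sigma$ inside and outside class $y$. Let $p=P(Y=y)$ and $\gamma=\mathrm{Cov}(d,\sigma\mid Y=y)\ge0$. Given $N_y=k$, the gap is $\frac\gamma2\alpha^{k-1}\beta^{n-k}$. Therefore
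$$\Pr(N_y\ge1)\,\overline{\mathrm{gen}}_y=\frac{np\gamma}2\int_0^1\big(pt\alpha+(1-p)\beta\big)^{n-1}dt\ge0,$$
because $n-1$ is even. The rule is Paretian because $n$ is odd. ∎

**Proof of Proposition 3.** Let $q^0$ be the law of ERM with weights $(\theta,1-\theta)$, where $\theta$ is uniform on $[0,1]$. By (2), it is decreasing in each row. Near the table with rows $(1,2,5)$ and $(5,2,1)$, it is smooth and all its coordinates are positive.

There $q^0_1=x_1/(x_1-x_2)$, where $x_i=v_{i,2}-v_{i,1}$. This has a positive derivative in each $x_i$, and $q_3^0$ has an analogous formula. So the Jacobian in either row is
$$-\alpha(e_1-e_2)^{\otimes2}-\beta(e_3-e_2)^{\otimes2}\qquad\text{with }\alpha,\beta>0,$$
which is negative definite on $\mathbf 1^\perp$.

Add $\varepsilon b(V)(e_1-e_2)$, where $b$ is a smooth symmetric bump function of the within-row differences, supported near this table and its row swap. For small $\varepsilon$, the result $q$ is a Paretian rule that is still decreasing in each row. The exchange argument of Theorem 1 gives $\overline{\mathrm{gen}}_y\ge0$. However, $\partial_{1,3}q_1-\partial_{1,1}q_3=\varepsilon\,\partial_{1,3}b$ does not vanish identically, whereas every rule of the form (3) satisfies (4). ∎

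**Proof of Proposition 4.** Draw $n+1$ examples. Let $w_j$ be the output and $L_j$ the total loss when example $j$ is omitted. By exchangeability, the standard generalization error equals
$$\frac1{n(n+1)}\,\mathbb E\sum_{i\ne j}\big[L_j(w_i)-L_j(w_j)\big].$$
For each pair of outputs, consider the range of $\ell(w_i,\cdot)-\ell(w_k,\cdot)$ over the $n+1$ examples, and let $D$ be the largest such range. Standard deviation is a seminorm bounded by half the range, so every term of the sum is at least $-\eta D/2$.

Suppose that $D>0$. For a pair attaining $D$, the numbers $L_j(w_i)-L_j(w_k)$ have range $D$ as $j$ varies. After exchanging $i$ and $k$ if necessary, one of them is at least $D/2$. The corresponding term $L_j(w_i)-L_j(w_j)$ is then at least $(1-\eta)D/2$. So the sum is at least $(1-n(n+1)\eta)D/2\ge0$.

The argument is unchanged if a fixed $R(w)$ is added to the objective and to every $L_j$. Conditioning on the labels and on the other classes therefore proves the within-class statement of Section 4.1. ∎

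**Proof of Corollary 1.** (a) Adding the two truthfulness inequalities for a pair of reports shows that the rule is decreasing in each row. Lemma 1 and Fubini's theorem give (4), so Lemma 3 applies.

(b) The same addition shows that $Q_P$ is decreasing on the support of $P$. Adding any two points to the support, with masses tending to zero, shows that it is decreasing everywhere. This is the only hypothesis used in Appendix B.3. ∎
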